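\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rcp}{\textsc{ReCiPe}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CH}{\mathsf{CH}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\snd}{\mathsf{snd}}
\newcommand{\ls}{\mathsf{ls}}
\newcommand{\prt}{\mathsf{par}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\loc}{\mathsf{loc}}
\newcommand{\view}{\mathsf{view}}
\newcommand{\cause}{\mathsf{cause}}
\newcommand{\msg}[1]{\mathsf{#1}}
\newcommand{\code}[1]{\langle #1\rangle}

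\begin{document}

\title[Distribution of Reconfigurable Multi-Agent Systems]{Distribution of Reconfigurable Multi-Agent Systems:\\ When Zielonka's Theorem Holds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Over a fixed communication architecture, Zielonka's theorem turns a finite automaton in which independent actions commute into deterministic communicating agents. We determine when this remains true for agents that join and leave multicast and broadcast channels at run time. A specification is a finite deterministic automaton that prescribes both the messages and the channels each agent listens to, and that satisfies two necessary diamond conditions. An implementation may add data to messages and must otherwise be bisimilar to it.

We prove that all specifications over a finite-state architecture have implementations if and only if the architecture is \emph{transparent}. Roughly, the agents that can block a message must be able to infer whether it is allowed and what caused it. Finite deterministic implementations then exist, and transparency of an explicitly given architecture is decidable in polynomial time. If a message may have two hidden causes instead of one, it is undecidable whether a given specification has an implementation, already for two agents and a fixed set of multicast channels.
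\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

It is usually easier to describe what a team of agents should do than to program its members. Zielonka's theorem~\cite{Zie87} is one of the few general results that lead from the first task to the second. Fix which agents take part in which actions. Then every finite automaton in which independent actions commute can be distributed over finite deterministic agents.

In many multi-agent systems the participants of an action are not fixed. Abd Alrahman and Piterman~\cite{AP21} introduced \rcp{} and channelled transition systems to model them, and named distributed synthesis as a goal. In their model the channels to which an agent listens depend on its local state. A multicast needs the consent of all current listeners, and a broadcast cannot be refused. Lehaut and Piterman~\cite{LP} studied the multicast fragment as reconfigurable asynchronous automata. Hausmann, Lehaut and Piterman~\cite{HLP24} then proved a Zielonka theorem for four reconfiguration operations that keep the architecture tree-like. To our knowledge, theirs is the only such theorem in which the reconfiguration is prescribed. We ask for which rules of reconfiguration the theorem is true.

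There are two new difficulties. An agent that leaves a channel may enable a message in which it takes no part, so causality and the flow of data no longer coincide. Moreover, the participants of a message cannot check that another agent is present, because an absent agent blocks nothing.

We describe an architecture by a finite deterministic automaton whose states say who listens to what. Specifications are automata of the same kind. An implementation must be bisimilar to its specification and listen as prescribed. It may attach data to messages, but it may not add messages. Our results are the following.
\begin{enumerate}[label=(\roman*),leftmargin=22pt]
\item All specifications over an architecture can be implemented if and only if the architecture is \emph{transparent}. Finite deterministic implementations can then be computed. For explicitly given architectures the condition is decidable in polynomial time (Theorem~\ref{thm:main}).
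\item A multicast architecture is transparent if every step that changes the listeners of a channel involves a listener from before the step and one from after it. The topology is unrestricted (Proposition~\ref{prop:witness}).
\item Transparency allows at most one hidden cause for a message. Under this bound, the existence of an implementation for a single specification is decidable in polynomial time. With at most two causes it is undecidable, even for two agents and multicast only (Corollary~\ref{cor:one} and Theorem~\ref{thm:undec}).
\end{enumerate}
The positive results use Zielonka's theorem and the gossip automaton~\cite{MS97} as black boxes, applied to an order that records more than the agents ever exchange. The main point is to show that the agents can reconstruct the missing part, and that a false claim about an absent agent is always blocked.

Sect.~\ref{sec:overview} illustrates the two difficulties, and Sect.~\ref{sec:bck} recalls the trace theory that we use. Sect.~\ref{sec:model} defines the model. Sect.~\ref{sec:main} proves the characterisation and Sect.~\ref{sec:classes} applies it. Sect.~\ref{sec:problem} treats single specifications, and Sect.~\ref{sec:conc} discusses related and future work.

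\section{An informal overview}\label{sec:overview}

We borrow the manufacturing setting of~\cite{AP21}. A product line wants to multicast $\msg{assemble}$ on a channel $\mathsf A$. A robot listens to $\mathsf A$ and, for the moment, refuses the message. Nobody hears the robot's own messages. Consider three architectures.

In the first, the robot sends $\msg{done}$ and thereby leaves $\mathsf A$, after which the line may send $\msg{assemble}$. The line receives no data. Still, once its message goes through, it knows everything that led to it, because there was only one way to unblock it.

In the second, the robot leaves $\mathsf A$ by sending either $\msg{done}$ or $\msg{failed}$. This architecture is easy to implement. Now restrict it so that $\msg{assemble}$ is allowed only after $\msg{done}$. No two actions are independent, so the restriction violates no diamond condition. Yet it has no implementation: in both cases the line alone decides, and it is in the same state. The message has two hidden causes.

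In the third, the robot either sends $\msg{ready}$ and stays on $\mathsf A$, or sends $\msg{quit}$ and leaves. Assembly is allowed only with a ready robot. Here $\msg{assemble}$ has a single cause, and again there is no implementation. Whatever data the line sends to a ready robot, it can also send after the robot has gone, and nobody is left to object.

Our main theorem says that the second and third patterns are the only obstacles to Zielonka's theorem.

\section{Traces and Asynchronous Automata}\label{sec:bck}

\subsection{Traces}
We refer to~\cite{DR95} for the following notions. A \emph{distributed alphabet} consists of a finite alphabet $\Gamma$, a finite set $\Lambda$ of \emph{locations}, and a nonempty set $\loc(e)\subseteq\Lambda$ for each $e\in\Gamma$. Two letters are \emph{independent} if they have no common location, and \emph{dependent} otherwise. We write $u\sim w$ if $w$ is obtained from $u$ by swapping adjacent independent letters. A \emph{trace} is a class of $\sim$, and we denote it by any of its words.

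The positions of a word $w$ carry the least partial order in which an earlier position is below a later one whenever their letters are dependent. An \emph{$\ell$-position} is a position whose letter has location $\ell$. The subword on the $\ell$-positions is $w|_\ell$. A \emph{trace prefix} of $w$ is the trace of the subword on a downward closed set of positions. By the projection lemma,
\begin{equation}\label{eq:proj}
u\text{ is a trace prefix of }w \iff u|_\ell\text{ is a word prefix of }w|_\ell\text{ for all }\ell\in\Lambda .
\end{equation}

For $J\subseteq\Lambda$, let $\view_J(w)$ be the subword on the positions that lie at or below an $\ell$-position with $\ell\in J$. Then
\begin{equation}\label{eq:view}
w\sim\view_J(w)\,z,\qquad\text{where no letter of $z$ has a location in $J$.}
\end{equation}
The \emph{cause} of the last letter of $we$ is the trace
\[
\cause(we)=\view_{\loc(e)}(w)\,e .
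\]
It consists of the positions at or below the last one. By~\eqref{eq:view}, if $\cause(we)=ye$ then $w\sim yr$ for a word $r$ all of whose letters are independent of $e$.

\subsection{Asynchronous automata}
An \emph{asynchronous automaton} has a finite set of states and an initial state for each location. A letter $e$ acts on the states of the locations in $\loc(e)$ by a total function of those states. Thus the global state after $w$ depends only on the trace of $w$, and the state of $\ell$ depends only on $\view_\ell(w)$.

\begin{theorem}[Zielonka~\cite{Zie87}]\label{thm:z}
Let a complete deterministic finite automaton over $\Gamma$ satisfy $\delta(q,ef)=\delta(q,fe)$ for all states $q$ and all independent $e,f$. One can construct an asynchronous automaton whose global state after $w$ determines $\delta(q_0,w)$.
\end{theorem}

This follows from the usual statement about languages by making each state in turn the only accepting one and taking the product.

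\begin{theorem}[Mukund and Sohoni~\cite{MS97}]\label{thm:gossip}
One can construct an asynchronous automaton with the following property. For every nonempty $J\subseteq\Lambda$ and every $\ell\in\Lambda$, the states of the locations in $J$ after $w$ effectively determine some $j\in J$ such that $\view_j(w)$ contains all $\ell$-positions of $\view_J(w)$.
\end{theorem}

We use both theorems through a variant of the asynchronous mappings of~\cite{CMZ93}.

\begin{lemma}[Summaries]\label{lem:sum}
For an automaton as in Theorem~\ref{thm:z} one can construct a map $\varphi$ from $\Gamma^*$ onto a finite set $\Phi$, constant on traces, such that the following hold effectively.
\begin{enumerate}[label=(\alph*),leftmargin=22pt]
\item $\varphi(w)$ determines $\delta(q_0,w)$.
\item $\varphi(w)$ and $e$ determine $\varphi(we)$.
\item For nonempty $J\subseteq\Lambda$, the values $\varphi(\view_j(w))$, $j\in J$, determine $\varphi(\view_J(w))$.
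\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi(w)$ be the global state after $w$ in the product of the two asynchronous automata above. Then (a) and (b) are immediate. For (c), the $j$-component of $\varphi(\view_j(w))$ is the state of $j$ after $w$. So for each $\ell$ we can find $j\in J$ as in Theorem~\ref{thm:gossip}. For this $j$ we have $\view_\ell(\view_J(w))=\view_\ell(\view_j(w))$. Hence the $\ell$-component of $\varphi(\view_J(w))$ is that of $\varphi(\view_j(w))$.
\end{proof}

\section{Teams and Specifications}\label{sec:model}

\subsection{Teams}
Fix finite sets $K$ of agents, $\CH$ of channels and $M$ of messages. Each channel is either a \emph{multicast} or a \emph{broadcast} channel. A message $a$ has a channel $\ch(a)$ and a set $\snd(a)\subseteq K$ containing at most one agent, its sender. Every broadcast message has a sender.

An \emph{interface} is a set of channels, and a \emph{wiring} $\lambda=(\lambda_i)_{i\in K}$ gives each agent an interface. The \emph{participants} and the \emph{deciders} of $a$ under $\lambda$ are
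\[
\prt(\lambda,a)=\snd(a)\cup\{i\mid\ch(a)\in\lambda_i\},\qquad
\dec(\lambda,a)=\begin{cases}\prt(\lambda,a)&\text{for a multicast,}\\ \snd(a)&\text{for a broadcast.}\end{cases}
\]

\begin{definition}[Team]
A \emph{team} consists of a set $D$ of data and, for each $i\in K$, a set $X_i$ of states, an initial state, a listening function $\ls_i:X_i\to2^{\CH}$, and transitions labelled by $M\times D$. An agent that listens to the channel of a broadcast $a$ and is not its sender has an $(a,d)$-transition for every $d\in D$.

A global state $x$ has the wiring $\ls(x)=(\ls_i(x_i))_{i\in K}$. In a \emph{step} from $x$ labelled $(a,d)$, the set $\prt(\ls(x),a)$ is nonempty, each of its members takes an $(a,d)$-transition, and the other agents keep their states.

The team is \emph{finite} if $D$ and all $X_i$ are finite. It is \emph{deterministic} if each reachable global state has at most one step for each message.
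\end{definition}

So a step labelled $(a,d)$ is possible exactly when $a$ has a decider and every decider has an $(a,d)$-transition.

\begin{remark}
A finite team in which all messages have senders is a \rcp{} system~\cite{AP21}. The data variables carry $(a,d)$, the receive guards express $\ls_i$, and multicasts have the send guard $\mathsf{true}$. A broadcast channel $c$ becomes a Boolean common variable that holds when the agent listens to $c$. Messages on $c$ are sent on the channel $\star$ of~\cite{AP21} with this variable as send guard. Multicasts without senders give the semantics of reconfigurable asynchronous automata~\cite{LP,HLP24}.
\end{remark}

\subsection{Independence}
Consider a step with message $a$ that changes the wiring from $\lambda$ to $\lambda'$. Its \emph{letter} is
\[
e=\bigl(a,\ P,\ (\lambda_i,\lambda'_i)_{i\in P}\bigr),\qquad P=\prt(\lambda,a).
\]
The letter determines the channel, the participants and the deciders of the step, written $\ch(e)$, $\prt(e)$ and $\dec(e)$. Let $\Gamma$ be the finite set of all possible letters. We say that $e$ \emph{rewires} $c$ if it changes whether some agent listens to $c$.

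Letters $e$ and $f$ are dependent if they share a participant or one rewires the channel of the other. The second clause follows the partial-order semantics of~\cite{AMP21}. This relation comes from a distributed alphabet. Put $\Lambda=K\cup(K\times K\times\CH)$, and let $\loc(e)$ consist of
\begin{itemize}[leftmargin=15pt]
\item the agents in $\prt(e)$;
\item the triples $(i,j,c)$ such that $e$ changes whether $i$ listens to $c$;
\item the triples $(i,j,c)$ such that $j\in\prt(e)$ and $c=\ch(e)$.
\end{itemize}
If two letters contain $(i,j,c)$ for the same reason, they share the participant $i$ or $j$. If they contain it for different reasons, one rewires the channel of the other. Conversely, if $e$ changes whether $i$ listens to $\ch(f)$, then both contain $(i,j,\ch(f))$ for any $j\in\prt(f)$. From now on all traces are over this distributed alphabet.

\begin{lemma}[Commutation]\label{lem:comm}
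Let $e$ and $f$ be independent. In every team, consecutive steps with letters $e,f$ can be swapped without changing the final state. Steps with letters $e,f$ from the same state can be taken one after the other.
\end{lemma}

\begin{proof}
An $e$-step does not rewire $\ch(f)$, so the message of $f$ has the same participants before and after it. It also leaves the states of the agents in $\prt(f)$ unchanged. Hence the local transitions of an $f$-step form a step before the $e$-step if and only if they form one after it. The same holds with $e$ and $f$ exchanged.
\end{proof}

\subsection{Specifications}

\begin{definition}[Specification]\label{def:spec}
A \emph{specification} is a finite automaton $\A=\langle Q,q_0,\delta,\ls\rangle$ with a partial transition function $\delta:Q\times M\rightharpoonup Q$ and a wiring $\ls(q)$ for each state. All states are reachable. Every transition has a participant and changes only the interfaces of its participants, so it has a letter. For all independent letters $e,f$ we require:
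\begin{enumerate}[label=(D\arabic*),leftmargin=32pt]
\item if $ef$ leads from $q$ to $q'$, then so does $fe$;
\item if $e$ and $f$ are both enabled at $q$, then $ef$ can be read from $q$.
\end{enumerate}
\end{definition}

We identify paths with their words of letters. We write $q\cdot z$ for the state reached from $q$ by $z$, and $\dec(q,a)$ for $\dec(\ls(q),a)$. The set of paths from $q_0$ is $L(\A)$. By (D1), equivalent words can be read from the same states and lead to the same states.

\begin{definition}[Implementation]
A team \emph{implements} $\A$ if, whenever it reaches a global state $x$ by a sequence of messages, the same sequence leads $\A$ to a state $q$ such that $\ls(x)=\ls(q)$ and the same messages are possible at $x$ and at $q$.
\end{definition}

In other words, the team with its data hidden is bisimilar to $\A$ and listens as prescribed. Conditions (D1) and (D2) are the familiar diamond and forward diamond conditions~\cite{SEM03}. They exclude no implementable behaviour. By Lemma~\ref{lem:comm}, an automaton that has an implementation satisfies them once states with the same wiring and the same paths are merged.

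A specification $\A$ \emph{refines} a specification $\G$ if they have the same initial wiring and $L(\A)\subseteq L(\G)$. When we consider all refinements of $\G$, we call $\G$ an \emph{architecture}. It says which messages and reconfigurations are available, and its refinements are the specifications over it. Zielonka's setting is the architecture with one state and one multicast channel per message.

\section{Zielonka's Theorem under Reconfiguration}\label{sec:main}

For $S\subseteq K$, a word is \emph{$S$-free} if no agent of $S$ participates in any of its letters.

\begin{definition}[Transparency]\label{def:transp}
A \emph{situation} of a specification is a triple $(q,a,S)$ of a state, a message and a nonempty set of agents, such that $\dec(q\cdot z,a)=S$ for some $S$-free path $z$ from $q$. An \emph{enabling} of the situation is a path $ze$ from $q$ in which $z$ is $S$-free and $e$ has message $a$.
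\begin{itemize}[leftmargin=15pt]
\item The specification is \emph{coherent} if, in every situation $(q,a,S)$ that has an enabling, $a$ is enabled after every $S$-free path $z$ from $q$ with $\dec(q\cdot z,a)=S$.
\item The \emph{causes} of a situation are the traces $\cause(ze)$ of its enablings. The \emph{ambiguity} of the specification is the supremum of the number of causes of a situation.
\end{itemize}
The specification is \emph{transparent} if it is coherent and has ambiguity at most one.
\end{definition}

The agents of $S$ keep their interfaces along $S$-free paths. Hence every enabling $ze$ satisfies
\begin{equation}\label{eq:sub}
S\subseteq\dec(e)\subseteq\prt(e).
\end{equation}

The first architecture of Sect.~\ref{sec:overview} is transparent. The second has ambiguity two, and the third is not coherent. In both cases the offending situation is $(q_0,\msg{assemble},\{\text{line}\})$.

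\begin{theorem}[Distribution]\label{thm:main}
For every architecture $\G$ the following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=25pt]
\item $\G$ is transparent.
\item Every refinement of $\G$ is implemented by a finite deterministic team.
\item Every refinement of $\G$ is implemented by some team, which may be infinite and nondeterministic.
\end{enumerate}
When these hold, the team in (ii) can be computed from the refinement, in such a way that its global state determines the state of the refinement. Transparency of an explicitly given $\G$ is decidable in polynomial time.
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii). The remaining claims are Propositions~\ref{prop:nec}, \ref{prop:suf} and~\ref{prop:ptime} below.
\end{proof}

Since the global state determines the state of the refinement, any set of accepting states can be carried over to the team, as in Zielonka's original statement.

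\subsection{Necessity}

\begin{lemma}[Replay]\label{lem:replay}
A specification that has an implementation is coherent.
\end{lemma}

\begin{proof}
Let $(q,a,S)$ be a situation with an enabling $z_2e$, and let $z_1$ be an $S$-free path from $q$ with $\dec(q\cdot z_1,a)=S$. Run the team along a path to $q$. From the global state reached it can follow $z_1$ to some state $x^1$. From the same state it can follow $z_2$ to some state $x^2$, where a step labelled $(a,d)$ is possible for some $d$.

By~\eqref{eq:sub}, every agent of $S$ has an $(a,d)$-transition at $x^2$. These agents have the same local states at $x^1$, where they are the only deciders. So $a$ is possible at $x^1$, and hence enabled at $q\cdot z_1$.
\end{proof}

\begin{proposition}\label{prop:nec}
If every refinement of $\G$ has an implementation, then $\G$ is transparent.
\end{proposition}

\begin{proof}
As $\G$ refines itself, it is coherent by Lemma~\ref{lem:replay}. Suppose that a situation $(g,a,S)$ has two causes. Choose an $S$-free path $z_1$ from $g$ with $\dec(g\cdot z_1,a)=S$. By coherence it extends to an enabling $z_1e_1$. Choose an enabling $z_2e_2$ with a different cause. Let $u$ lead from the initial state to $g$, and put
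\[
\tau=\cause(uz_1e_1),\qquad N=\{w\in\Gamma^*\mid\tau\text{ is not a trace prefix of }w\}.
\]
We show that restricting $\G$ to $N$ gives a refinement that is not coherent.

The language $N$ is regular by~\eqref{eq:proj}. It contains the empty word and is closed under prefixes and under $\sim$. Let $we,wf\in N$ with $e,f$ independent. The last two positions of $wef$ are both maximal, while $\tau$ has a greatest position. So an occurrence of $\tau$ as a trace prefix of $wef$ would omit one of them, and would be a trace prefix of $we$ or of $wf$. Hence $wef\in N$. It follows that the minimal automaton of $N$, without its sink, satisfies (D1) and (D2). The reachable part $\A$ of its product with $\G$ is therefore a refinement of $\G$, and $L(\A)=L(\G)\cap N$.

Clearly $uz_1e_1\notin N$. Fix $j\in S$ and let $k$ be the number of $j$-positions of $u$. By~\eqref{eq:sub}, $\tau$ has $k+1$ such positions, and the last of them is its greatest position. As $uz_1$ has only $k$, we get $uz_1\in N$.

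Suppose that $\tau$ is a trace prefix of $uz_2e_2$. Its greatest position is then the $(k+1)$st $j$-position of this word, which is the last position. Thus $\tau=\cause(uz_ie_i)$ for both $i=1$ and $i=2$. For each letter $f$, delete from $\tau$ as many initial occurrences of $f$ as there are in $u$, or all of them if $\tau$ has fewer. A downward closed set contains an initial segment of the occurrences of each letter, so this deletes exactly the positions that lie in $u$. What remains is $\cause(z_ie_i)$ for both values of $i$, contrary to our choice. Hence $uz_2e_2\in N$.

So, from the state that $\A$ reaches on $u$, both $z_1$ and $z_2e_2$ can be read, but $a$ is disabled after $z_1$. Thus $\A$ is not coherent, and by Lemma~\ref{lem:replay} it has no implementation.
\end{proof}

\subsection{Sufficiency}
Each agent will store the summary of its view. This view may contain steps from which no data ever reached the agent. As in~\cite{LP}, the datum of a multicast lists the states of the participants, and each participant refuses a wrong entry for itself. Nobody checks the entry of an agent that is absent. We have to show that such entries cannot occur in a step, and that the unseen steps are filled in correctly.

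\begin{proposition}\label{prop:suf}
From a refinement $\A$ of a transparent $\G$ one can compute a finite deterministic team that implements $\A$ and whose global state determines the state of $\A$.
\end{proposition}

\begin{proof}
Regard $\A$ as an automaton over $\Gamma$ and complete it with a sink. By (D1), Lemma~\ref{lem:sum} applies and gives $\varphi:\Gamma^*\to\Phi$.

\smallskip\noindent\emph{The team.}
A datum is a triple $(S,(x_i)_{i\in S},x')$ with $S\subseteq K$ and $x_i,x'\in\Phi$. For $we\in L(\A)$ put
\[
d(we)=\Bigl(\dec(e),\ \bigl(\varphi(\view_i(w))\bigr)_{i\in\dec(e)},\ \varphi(\cause(we))\Bigr).
\]
A datum is \emph{valid for $a$} if it equals $d(we)$ for some $we\in L(\A)$ in which $e$ has message $a$.

The valid data can be computed. Indeed, the vector $(\varphi(\view_\ell(w)))_{\ell\in\Lambda}$ is maintained by a finite automaton. On a letter $e$, the entries in $\loc(e)$ become $\varphi(\cause(we))$, which is given by Lemma~\ref{lem:sum}(b,c), and the others do not change. It suffices to explore the product of this automaton with $\A$.

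Agent $i$ has the states $\Phi$ and starts in $\varphi(\varepsilon)$. Its interface at $x\in\Phi$ is its interface in the state of $\A$ determined by $x$, or $\emptyset$ if that state is the sink. For $d=(S,(x_j)_{j\in S},x')$, it has an $(a,d)$-transition from $x$ to $x'$ in two cases:
\begin{itemize}[leftmargin=15pt]
\item $d$ is valid for $a$, $i\in S$ and $x=x_i$;
\item $a$ is a broadcast, $i$ is not its sender, and $i$ listens to $\ch(a)$ at $x$.
\end{itemize}

We prove by induction that the letters of every run form a word $w\in L(\A)$, after which each agent $i$ is in state $\varphi(\view_i(w))$. Assume this for $w$. By~\eqref{eq:view}, $w$ is equivalent to $\view_i(w)$ followed by an $\{i\}$-free word. So the team has the wiring of $q_0\cdot w$.

\smallskip\noindent\emph{Every enabled message is possible.}
Let $we\in L(\A)$, where $e$ has message $a$. All deciders accept $(a,d(we))$. Each participant $i$ moves to $\varphi(\cause(we))=\varphi(\view_i(we))$, and the views of the other agents do not change. So the team reaches the wiring of $q_0\cdot we$, the step has letter $e$, and the invariant is preserved.

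\smallskip\noindent\emph{No other step is possible.}
Suppose that a step labelled $(a,d)$ is possible after $w$, and let $S=\dec(q_0\cdot w,a)$. Then $S\ne\emptyset$, and each agent of $S$ uses a transition of the first kind. So $d=d(w'e')$ for some $w'e'\in L(\A)$ with message $a$ in $e'$, and
\[
S\subseteq\dec(e'),\qquad\varphi(\view_i(w))=\varphi(\view_i(w'))\quad\text{for all }i\in S .
\]
Put $v=\view_S(w)$ and $v'=\view_S(w')$. Lemma~\ref{lem:sum}(c) gives $\varphi(v)=\varphi(v')$. By~\eqref{eq:view}, $w\sim vz$ and $w'\sim v'z'$ for $S$-free words $z,z'$. Since $v$ and $v'$ lead to the same state of $\A$, both $vz$ and $vz'e'$ lie in $L(\A)\subseteq L(\G)$.

Let $g$ be the state that $\G$ reaches on $v$. Then $\dec(g\cdot z,a)=S$, so $(g,a,S)$ is a situation of $\G$, and $z'e'$ is an enabling. By coherence $z$ extends to an enabling $ze$. As the ambiguity is at most one, $\cause(ze)=\cause(z'e')$. Comparing greatest positions gives $e=e'$. In particular $\dec(e')=S$, so $d$ lists no absent agent.

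Write the common cause as $ye$. Then $z\sim yr$ and $z'\sim yr'$, where all letters of $r$ and $r'$ are independent of $e$. From $vyr'e\in L(\A)$ and (D1) we get $vye\in L(\A)$. We also have $vyr\in L(\A)$. Applying (D2) once for each letter of $r$ gives $vyre\in L(\A)$, and so $we\in L(\A)$.

It remains to compare $d$ with $d(we)$. Their first two components agree. Since $S\subseteq\prt(e)$, all positions of $v$ lie below the last position of $vyre$, and all positions of $v'$ lie below the last position of $v'yr'e$. Hence
\[
\cause(we)=vye,\qquad\cause(w'e')=v'ye .
\]
These have the same summary by Lemma~\ref{lem:sum}(b). Therefore $d=d(we)$.

Thus the team has exactly one step for each message enabled in $\A$, and no other steps. It is deterministic and implements $\A$. Finally, $\view_K(w)=w$, so its global state determines $q_0\cdot w$ by Lemma~\ref{lem:sum}(a,c).
\end{proof}

\subsection{Deciding transparency}

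\begin{proposition}\label{prop:ptime}
Whether an explicitly given specification is coherent, and whether it has ambiguity at most one, are both decidable in polynomial time.
\end{proposition}

\begin{proof}
In a situation $(q,a,S)$ we have $S=\dec(q',a)$ for some state $q'$, so there are at most $|Q|^2|M|$ candidates. For each, compute the states reachable from $q$ by $S$-free paths. Inspecting them shows whether the candidate is a situation, whether it has an enabling, and whether it violates coherence.

If there is an enabling, find a shortest one, $ye$. Then $|y|<|Q|$. By (D1) the cause of an enabling is again an enabling, so $\cause(ye)=ye$.

An enabling $ze'$ has cause $ye$ if and only if $ye$ is a trace prefix of $ze'$. One direction is clear. For the other, the greatest position of such a prefix involves an agent of $S$ by~\eqref{eq:sub}, so it is the last position of $ze'$, and the prefix is $\cause(ze')$.

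By~\eqref{eq:proj}, there is a second cause exactly when, for some location $\ell$, some enabling has an $\ell$-projection that does not begin with $(ye)|_\ell$. For each of the $|K|+|K|^2|\CH|$ locations, this is a reachability question in the product of the specification with an automaton of at most $|y|+3$ states.
\end{proof}

\section{Transparent Architectures}\label{sec:classes}

We first give a condition on single transitions. A specification is \emph{witnessed} if all channels are multicast channels and every transition that rewires a channel $c$ has a participant that listens to $c$ before it and a participant that listens to $c$ after it. The two may differ. This allows a member of a channel to invite others, to leave in the presence of a remaining member, or to hand its place to another agent.

\begin{proposition}[Witnessed reconfiguration]\label{prop:witness}
Every witnessed specification is transparent. Hence it is implemented by a finite deterministic team, whatever its communication topology.
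\end{proposition}

\begin{proof}
Let $(q,a,S)$ be a situation and $c=\ch(a)$. Let $z_1$ be an $S$-free path from $q$ with $\dec(q\cdot z_1,a)=S$. No letter of $z_1$ rewires $c$: the last such letter would have a participant that listens to $c$ at $q\cdot z_1$ and so lies in $S$. Hence $\dec(q,a)=S$. Then no $S$-free path from $q$ rewires $c$: the first such letter would have a participant that listens to $c$ at $q$.

Let $ze$ be an enabling, so that $\prt(e)=S$. Let $f$ be a letter on any $S$-free path from $q$. If $e$ rewired $\ch(f)$, some agent of $S$ would listen to $\ch(f)$ before $e$. It would then do so along all $S$-free paths from $q$, and would participate in $f$. So $e$ does not rewire $\ch(f)$, and $e$ and $f$ are independent.

It follows that $\cause(ze)=e$. By (D1), $e$ is the letter of the $a$-transition at $q$, so all enablings have the same cause. By (D2), $e$ is enabled after every $S$-free path from $q$.
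\end{proof}

Fixed multicast architectures are witnessed. The operations of~\cite{HLP24} also obey the rule: an agent connects at the invitation of a member, it disconnects in a communication on the channel that it leaves, and the other two operations rewire nothing. So the tree is not needed for the existence of an implementation. We do not recover the small agents that it makes possible.

Transparency also covers architectures in which no reconfiguration is witnessed.

\begin{example}[Communication by blocking]\label{ex:reg}
A writer stores bits $t,b$, and a reader stores a bit $t'$, all initially $0$. To write a bit, the writer multicasts it on channel $W_t$, stores it in $b$ and flips $t$. To read a bit $\sigma$, the reader multicasts on $R_{t',\sigma}$ and flips $t'$. The reader listens only to $W_{1-t'}$. The writer listens to all $R$-channels except $R_{1-t,b}$. Neither has a receive transition.

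The agents alternate, and the reader repeats each written bit, although they never take part in a common step. In each situation there is at most one enabling: either the message itself, or the message preceded by one move of the other agent that is determined by the situation. By Lemmas~\ref{lem:comm} and~\ref{lem:replay}, the product of the two agents is a coherent specification. It is therefore transparent, and all its refinements have finite deterministic implementations.
\end{example}

\section{The Distribution Problem}\label{sec:problem}

A specification may have an implementation without being transparent, as the second architecture of Sect.~\ref{sec:overview} shows. We now ask whether a single, explicitly given specification has one.

\begin{corollary}[One cause]\label{cor:one}
A specification of ambiguity at most one has an implementation if and only if it is coherent. This is decidable in polynomial time, and a finite deterministic implementation then exists.
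\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:replay}, Theorem~\ref{thm:main} and Proposition~\ref{prop:ptime}.
\end{proof}

\begin{theorem}[Two causes]\label{thm:undec}
There are fixed sets of two agents, of multicast channels and of messages over which the following hold for coherent specifications of ambiguity at most two.
\begin{enumerate}[label=(\roman*),leftmargin=25pt]
\item The existence of a finite implementation is $\Sigma^0_1$-complete.
\item The existence of an arbitrary implementation is $\Pi^0_1$-hard.
\item Some such specification has an implementation, but no finite one.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the specifications $\A_Z$ of Proposition~\ref{prop:red} below. As $\A_Z$ has an implementation exactly when $Z$ does not reject, (ii) follows.

It is decidable whether a given finite team implements a given specification, so the problem in (i) is in $\Sigma^0_1$. The set of machines that do not reject is not, which proves (iii).

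For hardness in (i), take a machine $Z'$. By the recursion theorem we can compute a machine $Z$ that simulates $Z'$ and, in parallel, searches for a finite implementation of $\A_Z$. It accepts if $Z'$ halts first and rejects if the search succeeds first. The latter is impossible, since $\A_Z$ has no implementation when $Z$ rejects. So if $Z'$ halts, then $Z$ accepts and $\A_Z$ has a finite implementation. If $Z'$ does not halt, the search never succeeds and there is none.
\end{proof}

The reduction uses two copies of Example~\ref{ex:reg}. An initial race fixes how the histories of the two agents are aligned, and neither agent sees its outcome. Comparing configurations under two alignments is an idea familiar from~\cite{PR90}. Separating the alignments by the first deviation from the true computation follows undecidability proofs for regular separability~\cite{SW76,Kop16}.

\begin{proposition}\label{prop:red}
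From a deterministic Turing machine $Z$, run on the empty input, one can compute a coherent specification $\A_Z$ of ambiguity at most two, over two agents and fixed sets of multicast channels and messages, with the following properties. If $Z$ rejects, then $\A_Z$ has no implementation. Otherwise it is implemented by a deterministic team, which can be taken finite if $Z$ accepts.
\end{proposition}

\begin{proof}
\emph{Encoding.}
We assume a one-way infinite tape and an initial state that neither accepts nor rejects. A configuration is a word of tape symbols, one of them tagged with the control state, followed by an end marker $\dashv$. Its successor inserts a blank before $\dashv$ and applies one transition. Accepting configurations are the only ones without a successor, and successors of rejecting configurations are rejecting. Let $C_1,C_2,\dots$ be the computation of $Z$.

Let $h$ encode symbols by distinct binary blocks of the same even length, and put $\code C=0\,h(C)$. These codes form a prefix-free set, and each word $\code C\#$ has even length.

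\smallskip\noindent\emph{The writer.}
There are two registers, $0$ and $1$. The writer first sends $\msg{start}$ on a channel $B$ and then works in rounds $i=1,2,\dots$. In round $i$ it chooses, bit by bit, a non-accepting configuration $U_i$, with successor $V_i$. It writes $\code{U_i}$ on register $i\bmod2$ and $\code{V_i}$ on register $(i+1)\bmod2$. It does so one bit per step, alternating between the two words and beginning with $U_i$, until only the final block $h(\dashv)$ of $\code{V_i}$ remains. It writes that block, and then writes $\#$ on both registers in a single step.

The writer is \emph{finished} after the first round in which $U_i$ is rejecting. The successor relation can be checked locally, so a finite deterministic automaton generates exactly the prefixes of these sequences of writes.

For each register $r$, the writer also stores the parity $t_r$ of the number of symbols written on it and the last such symbol $\sigma_r$, initially $\bot$. A write is a message on the channel $W_{t_0,t_1}$, with the parities taken before the step. Before $\msg{start}$ the writer listens to nothing. Afterwards it listens to all channels $R_{r,s,\sigma}$, for $r,s\in\{0,1\}$ and $\sigma\in\{0,1,\#\}$, except those with $s\ne t_r$ and $\sigma=\sigma_r$.

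\smallskip\noindent\emph{The reader.}
The reader reads words $\code{Y_1}\#,\code{Y_2}\#,\dots$, one symbol per step, where the $Y_i$ are configurations and $Y_1=C_1$. It is \emph{finished} after the first word in which $Y_i$ is rejecting. It stores the register $\rho=i\bmod2$ of its current word and the parity $t$ of the number of symbols read. It reads $\sigma$ by sending a message on $R_{\rho,t,\sigma}$, and reading $\#$ flips $\rho$.

Until it is finished, it listens to the channels $W_{s_0,s_1}$ with $s_\rho\ne t$. Afterwards it listens to no $W$-channel. It listens to $B$ unless it has read nothing or exactly $\code{C_1}\#$. It always listens to a channel $F$.

The finished writer may send $\msg{end}$ on $F$, once. The finished reader accepts this message. There are no other receive transitions, so in every other step the sender is the only participant.

\smallskip\noindent\emph{The specification.}
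Take the product of the two agents and add a bit $\mu$, the \emph{mode}. The step $\msg{start}$ sets $\mu=0$ if the reader has read nothing, and $\mu=1$ otherwise. Remove the $\msg{end}$-transitions with $\mu=1$. The reachable part is $\A_Z$.

The product satisfies (D1) and (D2) by Lemma~\ref{lem:comm}. The step $\msg{start}$ involves the writer and rewires all $R$-channels, and $\msg{end}$ involves both agents. So both are dependent on every letter that occurs, and our changes preserve (D1) and (D2).

\smallskip\noindent\emph{Lock step.}
After $\msg{start}$, and until the reader is finished, the writer can write only when $t_\rho=t$. The reader can read only when $t_\rho\ne t$, and then only the symbol $\sigma_\rho$.

Suppose that the writer is at the beginning of round $i$, the reader is at the beginning of word $i+\mu$, and $t_0=t_1=t=0$. This holds for $i=1$ directly after $\msg{start}$. The writer runs until it writes on register $\rho$, waits until that symbol is read, and so on. When the reader has read $\#$, the writer has completed round $i$ and has not begun the next one. All parities are then $0$, as the words have even length. By induction, for every $i\ge1$ such that the reader has completed word $i+\mu$,
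\begin{equation}\label{eq:lock}
Y_i=U_i\quad\text{if }\mu=0,\qquad\qquad Y_{i+1}=V_i\quad\text{if }\mu=1 .
\end{equation}

\smallskip\noindent\emph{Coherence and ambiguity.}
Consider a situation $(q,a,S)$. If $S$ contains both agents, only the empty path is $S$-free and there is nothing to prove. This covers $\msg{end}$. Otherwise $S$ consists of the sender. If there is an enabling, the sender has an $a$-transition, so $a$ is enabled whenever the other agent does not listen. This gives coherence. We show that there are at most two enablings $ze$.
\begin{itemize}[leftmargin=15pt]
\item If $a$ is $\msg{start}$, then $z$ must bring the reader to one of two fixed histories.
\item If $a$ is a write, then $z$ is empty or is a single read of the forced symbol.
\item Let $a$ be a read of $\sigma$, and let the writer have started. If $t_\rho\ne t$, then $z$ is empty. Otherwise $z$ consists of writes on the other register, followed by a write of $\sigma$ on $\rho$. As the codes are prefix-free, the earlier writes always determine which registers are written next. The writes alternate, except in the forced block $h(\dashv)$, so at most one bit of $z$ is free.
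\item Let $a$ be a read, and let the writer not have started. Then $z$ is empty, or is $\msg{start}$ followed by the writes up to the first one on $\rho$. These are forced, since all codes begin with $0$.
\end{itemize}

\smallskip\noindent\emph{If $Z$ rejects.}
Let $C_n$ be the first rejecting configuration. Consider the local histories with $U_i=Y_i=C_i$ for $i\le n$. They can be scheduled in two ways in $\A_Z$. In the path $w_0$, the writer starts first, and round $i$ runs together with word $i$. In the path $w_1$, the reader first reads $\code{C_1}\#$. Then the writer starts, round $i$ runs together with word $i+1$ for $i<n$, and round $n$ runs after the reader is finished. The message $\msg{end}$ is enabled after $w_0$ and not after $w_1$.

An implementation would have a run along $w_0$ after which $\msg{end}$ is possible. Every step of this run has one participant, so the run consists of two local runs. At each point of a local run, the agent has the interface that the writer or reader has after the same local history. So if we schedule the two local runs as in $w_1$, no step meets a listener. We obtain a run along $w_1$ that ends in the same global state, where $\msg{end}$ is possible. This is a contradiction.

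\smallskip\noindent\emph{If $Z$ does not reject.}
Consider a path after which both agents are finished, and let $n$ be the number of words read. Let $\alpha$ be the least $i$ with $Y_i\ne C_i$, and let $\beta$ be the least $i$ with $U_i\ne C_i$. An undefined $C_i$ counts as a mismatch. Both numbers exist, and $\alpha\le n$, because each agent ends with a rejecting configuration.

If $\mu=0$, then $\alpha=\beta$ by~\eqref{eq:lock}. If $\mu=1$, then $Y_1=C_1$ and $Y_{i+1}=V_i=C_{i+1}$ for $1\le i<\min(\beta,n)$. So $\alpha>\min(\beta,n)$, and $\alpha\le n$ gives $\alpha>\beta$. Hence $\mu=0$ if and only if $\alpha=\beta$.

Extend the reader so that it computes $\alpha$, and the writer so that it computes $\beta$. The writer attaches $\beta$ to $\msg{end}$, and the reader accepts only the datum $\alpha$. All other messages carry a fixed datum. This deterministic team implements $\A_Z$. If $Z$ accepts, the computation is finite. Each agent then compares its configurations with a fixed finite list, so the team is finite.
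\end{proof}

Senders play no role in this proof. If each agent also listens permanently to the channels on which it sends, they can be dropped. So Theorem~\ref{thm:undec} also holds for multicasts without senders.

\section{Concluding Remarks}\label{sec:conc}

For implementations up to bisimilarity with prescribed listening, Zielonka's theorem holds over a finite-state architecture exactly when the architecture is transparent. Causality may run through channels that agents silently leave, provided that the deciders of each message can infer what happened. When they are left with two possibilities, no decidable condition characterises the specifications that can be implemented.

\smallskip\noindent
{\bf Related works.}
The closest result is that of Hausmann, Lehaut and Piterman~\cite{HLP24}. It treats multicast over tree-like architectures and gives agents whose size is polynomial in the number of states of the specification. For fixed tree-like architectures the construction is quadratic~\cite{LMP26}. Theorem~\ref{thm:main} allows arbitrary topologies, broadcast and unwitnessed reconfiguration, and its condition is also necessary. It inherits the cost of the general constructions~\cite{Zie87,MS97,GGMW10}, which we apply to $|K|+|K|^2|\CH|$ locations.

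Abd Alrahman and Piterman~\cite{AP25} distribute a sequential system by letting the algorithm choose the listening functions. A solution then always exists, and their aim is to reduce communication. Lehaut and Piterman~\cite{LP} compare the languages of fixed and reconfigurable automata. Abd Alrahman, Martel and Piterman~\cite{AMP21} observed that reconfiguration orders events that share no agent, and captured this in a partial-order semantics. Our dependence relation rests on their observation.

Decentralised observation is undecidable in several forms~\cite{Tri04,Yin26}. There a central plant imposes the interleaving and each observer sees a fixed set of events. In Theorem~\ref{thm:undec} there is no plant, the specification satisfies both diamond conditions, and the agents create the interleaving themselves by reconfiguring. Realisability of message sequence graphs~\cite{AEY05} differs from our problem in that the topology is fixed and no data may be added.

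\smallskip\noindent
{\bf Future works.}
Our proof of necessity uses bisimilarity. If only the languages must agree, nondeterministic agents can promise their future choices, and we do not know the corresponding criterion. We also leave open the optimal size of the agents, and the complexity of transparency for symbolic \rcp{} descriptions. Finally, over a transparent architecture the implementable finite-state behaviours are described by the diamond conditions over one fixed distributed alphabet. This may allow results on distributed control to be carried over to reconfigurable systems.

\end{document}
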